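\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{problem}[theorem]{\bf Problem}
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\Cayley}{Cayley}

\title{\LARGE \bf
A short proof of the Cayley--Gramian parameterization\\
of Lipschitz-bounded 1D convolutional neural networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Pauli, Wang, Manchester and Allg\"ower build the kernels of 1D convolutional neural networks (CNNs) from a Cayley transform and a controllability Gramian, and they show that each layer then satisfies a linear matrix inequality (LMI) that certifies a Lipschitz bound. We reprove this theorem by multiplying matrices. The matrix whose Cholesky factor enters the kernel has an explicit inverse that is visibly positive definite, and the LMI matrix is the Gram matrix of a single block row. No Schur complement and no quoted result is needed. The same identities cover fully connected and maximum pooling layers, and they give the end-to-end Lipschitz bound without passing through the LMIs.
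\end{abstract}

\section{Introduction}
A Lipschitz bound limits how far a disturbance of the input can move the output of a neural network (NN), which makes it a natural robustness certificate \cite{szegedy}. For a trained network, such bounds can be computed from linear matrix inequalities (LMIs) \cite{fazlyab,estimation}. Direct parameterizations \cite{ren,sandwich} go in the other direction: they produce weights for which the LMIs always hold, so that no constraint has to be monitored during training.

For 1D convolutional neural networks (CNNs), Pauli, Wang, Manchester and Allg\"ower \cite{source} found a direct parameterization whose size does not depend on the signal length. Their main result \cite[Thm.~8]{source} states that kernels formed from a Cayley transform and a controllability Gramian satisfy the layer-wise LMI of \cite{estimation}. Its proof passes from a Lyapunov equation to the positive definiteness of a matrix $F$ by two Schur complements, solves the kernel formula for the Cayley factors, and arrives at the LMI by a third Schur complement. The last two steps are repeated for the other layer types, and the Lipschitz bound is then imported from \cite{estimation}. Later work enlarges the model class within this LMI framework. LipKernel \cite{lipkernel} treats 2D convolutions. LipSSM \cite{lipssm} treats state space layers with trainable dynamics, for which a Schur complement reduces the LMI to a norm bound. We are not aware of an earlier simplification of the argument in \cite{source}.

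Our contribution is a proof of the same theorem, for the same kernels and certificates, that consists of identities checked by multiplication. We write $F^{-1}$ as a positive definite plus a positive semidefinite matrix, and we write the LMI matrix as a Gram matrix. The second step is carried out once for all hidden layers. It also leads directly to the Lipschitz bound, because it exhibits a convolutional layer as a lossless filter followed by a fully connected layer that acts sample by sample.

The ingredients have precedents. Factoring the LMI matrix is how Wang and Manchester \cite{sandwich} construct fully connected networks, and our estimate \eqref{eq:pointwise} is a form of their result that sandwich layers are $1$-Lipschitz. The formula for $F^{-1}$ is an instance of the Woodbury identity \cite{hager}. The telescoping sum in \eqref{eq:lossless} is the storage function argument of Willems \cite{willems}, and the pooling estimates are those of \cite{estimation}. Lossless filter banks appear as network layers in \cite{su,unser}. We verify everything that we use.

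Section~\ref{sec:problem} fixes the network class and the claim to be proved. Section~\ref{sec:prelims} collects the state space model, the LMIs and the Cayley transform. The proofs are in Section~\ref{sec:param}. Section~\ref{sec:comparison} gives an example and a comparison with \cite{source}, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} We write $\diag(\cdot,\cdot)$ for a block diagonal matrix and $S=\chol(F)$ for the Cholesky factor of $F\succ0$, so that $S^\top S=F$. For a signal $u=(u_k)$ and a matrix $L$, we set $Lu=(Lu_k)$ and $\|u\|^2=\sum_k\|u_k\|^2$, with Euclidean norms on vectors. When only one layer is discussed we omit its index and, as in \cite{lipkernel}, mark quantities of the preceding layer by the subscript ``$-$''.

\section{Problem statement}\label{sec:problem}
The networks under study have the form
\begin{equation}\label{eq:cnn}
    f=\calL_l\circ\dots\circ\calL_{p+1}\circ\calF\circ\calC_p\circ\dots\circ\calC_1 .
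\end{equation}
A \emph{convolutional} layer $\calC_i$ maps a signal $w_0,\dots,w_{N-1}\in\bbR^{c_-}$, extended by $w_k=0$ for $k<0$, to the signal
\begin{equation}\label{eq:conv}
    \phi\Big(b+\sum_{j=0}^{\ell-1}K_jw_{k-j}\Big)\in\bbR^{c},\quad k=0,\dots,N-1.
\end{equation}
It may then pool this signal by taking channel-wise averages or maxima over disjoint windows of length $r_i$. We put $\mu_i=r_i^{-1/2}$ if layer $i$ contains average pooling and $\mu_i=1$ otherwise. The map $\calF$ stacks the $N_p$ output samples of $\calC_p$ into a vector. A \emph{fully connected} layer $\calL_i$ is a map $w\mapsto\phi(Ww+b)$, where $\phi$ is absent in the output layer $\calL_l$. Each activation $\phi$ acts entry-wise and is slope-restricted in $[0,1]$, i.\,e., all its difference quotients lie in this interval.

\begin{problem}
Show by elementary means that the weights proposed in \cite{source} are well defined, that they satisfy the LMIs of Section~\ref{sec:lmis}, and that for a prescribed $\rho>0$ they yield
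\begin{equation}\label{eq:lip}
    \|f(w)-f(w')\|\leq\rho\|w-w'\|\quad\forall w,w'.
\end{equation}
\end{problem}

\section{Preliminaries}\label{sec:prelims}
We first recall the objects that occur in the statement of the theorem.

\subsection{State space representation for convolutions}
Let the state $x_k\in\bbR^{n_x}$, $n_x=(\ell-1)c_-$, stack the past inputs $w_{k-\ell+1},\dots,w_{k-1}$, and let the window $z_k\in\bbR^{\ell c_-}$ stack $x_k$ and $w_k$. Then $x_0=0$, $x_{k+1}=Gz_k$, and \eqref{eq:conv} equals $\phi(Wz_k+b)$, where
\begin{equation*}
    G=\begin{bmatrix}A&B\end{bmatrix}=\begin{bmatrix}0&I_{n_x}\end{bmatrix},\quad
    W=\begin{bmatrix}K_{\ell-1}&\cdots&K_0\end{bmatrix}.
\end{equation*}
Here $A\in\bbR^{n_x\times n_x}$ is the block upward shift, so $A^{\ell-1}=0$. This is the realization used in \cite{source}, where $W$ is called $\widehat C_i=[C_i~D_i]$.

\subsection{Layer-wise LMIs}\label{sec:lmis}
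The LMI that \cite{estimation,source} associate with a hidden layer is
\begin{equation}\label{eq:lmi}
    \begin{bmatrix}F&-W^\top\Lambda\\-\Lambda W&2\Lambda-Q\end{bmatrix}\succeq0 .
\end{equation}
The multiplier $\Lambda\succ0$ must be diagonal, and the gain $Q$ must be symmetric, and diagonal in the case of maximum pooling. A fully connected layer has $F=Q_-$. A convolutional layer has
\begin{equation}\label{eq:F}
\begin{split}
    F&=\begin{bmatrix}P-A^\top PA&-A^\top PB\\-B^\top PA&Q_--B^\top PB\end{bmatrix}\\
     &=\diag(P,Q_-)-G^\top PG
\end{split}
\end{equation}
with some $P\succ0$. If $\ell=1$, there is no state and \eqref{eq:F} means $F=Q_-$. The LMI of the output layer is
\begin{equation}\label{eq:lmi_last}
    \begin{bmatrix}Q_-&-W^\top\\-W&I\end{bmatrix}\succeq0 .
\end{equation}
Throughout, gains are given by square factors, $Q=L^\top L$ and $Q_-=L_-^\top L_-$. Each layer receives as $L_-$ the matrix $L$ of its predecessor, except that layer $p+1$ receives $I_{N_p}\otimes L_p$ and the first layer receives $L_0=(\rho/\prod_i\mu_i)I$.

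\subsection{Cayley transform}
For $Y\in\bbR^{n\times n}$ and $Z\in\bbR^{m\times n}$, $m\geq 0$, let $M=Y-Y^\top+Z^\top Z$ and
\begin{equation}\label{eq:cayley}
    \Cayley\left(\begin{bmatrix}Y\\Z\end{bmatrix}\right)
    =\begin{bmatrix}U\\V\end{bmatrix}
    =\begin{bmatrix}I-M\\2Z\end{bmatrix}(I+M)^{-1}.
\end{equation}
This agrees with the definition in \cite{source}, since $I-M$ commutes with $(I+M)^{-1}$. The next fact is well known \cite{jauch}.

\begin{lemma}\label{lem:cayley}
The transform \eqref{eq:cayley} is defined for all $Y,Z$, and $U^\top U+V^\top V=I$.
\end{lemma}
\begin{proof}
From $M+M^\top=2Z^\top Z$ we get $v^\top(I+M)v\geq\|v\|^2$, so $I+M$ is invertible. We also get
\begin{equation*}
    (I-M)^\top(I-M)+4Z^\top Z=(I+M)^\top(I+M).
\end{equation*}
Multiply by $(I+M)^{-\top}$ from the left and by $(I+M)^{-1}$ from the right.
\end{proof}

\section{Direct parameterization}\label{sec:param}
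We begin with the fully connected layer, leaving its right factor $S$ arbitrary. The convolutional layer is then the case $S=\chol(F)$, and all that remains to be shown for it is that this factor exists. Biases are free variables in every layer.

\subsection{Fully connected layers}
Suppose that matrices $S$ and $J$ satisfy
\begin{equation}\label{eq:key}
    F=S^\top S,\quad \Lambda W=J^\top S,\quad 2\Lambda-Q=J^\top J .
\end{equation}
Then \eqref{eq:lmi} holds, because block by block
\begin{equation}\label{eq:gram}
    \begin{bmatrix}F&-W^\top\Lambda\\-\Lambda W&2\Lambda-Q\end{bmatrix}
    =\begin{bmatrix}S&-J\end{bmatrix}^\top\begin{bmatrix}S&-J\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $F=S^\top S$ with any $S\in\bbR^{m\times m}$, let $U,V$ be given by \eqref{eq:cayley}, and let $\Gamma\in\bbR^{n\times n}$ be diagonal and nonsingular. Then
\begin{equation}\label{eq:weights}
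    W=\sqrt2\,\Gamma^{-1}V^\top S,\quad L=\sqrt2\,U\Gamma,\quad\Lambda=\Gamma^2
\end{equation}
satisfy \eqref{eq:key} with $J=\sqrt2\,V\Gamma$, and hence \eqref{eq:lmi}.
\end{lemma}
\begin{proof}
We have $\Lambda W=\sqrt2\,\Gamma V^\top S=J^\top S$ and $Q+J^\top J=2\Gamma(U^\top U+V^\top V)\Gamma=2\Lambda$.
\end{proof}

The hidden fully connected layers of \cite{source} are \eqref{eq:weights} with $S=L_-$. The output layer is $W=V^\top L_-$, for which the matrix in \eqref{eq:lmi_last} equals $[L_-~\,{-V}]^\top[L_-~\,{-V}]+\diag(0,U^\top U)\succeq0$. This proves \cite[Thm.~4]{source}.

\subsection{Parameterization by the controllability Gramian}
Let $\ell\geq2$ and $Q_-\succ0$. For any $H\in\bbR^{n_x\times n_x}$ and any $\varepsilon>0$, set $R=H^\top H+\varepsilon I$ and
\begin{equation}\label{eq:gramian}
    X=\sum_{k\geq0}A^k\big(BQ_-^{-1}B^\top+R\big)(A^\top)^k,\quad P=X^{-1}.
\end{equation}
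The terms with $k>\ell-2$ vanish, so this is the finite sum used in \cite{source}. Since $X\succeq R\succ0$, the matrix $P$ exists and is positive definite.

\begin{lemma}\label{lem:inverse}
With $P$ from \eqref{eq:gramian} and $\Sigma=\diag(X,Q_-^{-1})$, the matrix \eqref{eq:F} is
\begin{equation}\label{eq:inverse}
    F=\big(\Sigma+\Sigma G^\top R^{-1}G\Sigma\big)^{-1}\succ0 .
\end{equation}
\end{lemma}
\begin{proof}
Splitting off the term $k=0$ in \eqref{eq:gramian} gives $X=G\Sigma G^\top+R$. As $F=\Sigma^{-1}-G^\top PG$, it follows that
\begin{equation*}
    F\Sigma G^\top=G^\top-G^\top P(X-R)=G^\top PR,
\end{equation*}
and therefore
\begin{equation*}
    F\big(\Sigma+\Sigma G^\top R^{-1}G\Sigma\big)=(F+G^\top PG)\Sigma=I .
\end{equation*}
Thus $F^{-1}\succeq\Sigma\succ0$.
\end{proof}

\subsection{Convolutional layers}
We can now prove the main theorem of \cite{source}. Its two nonsingularity hypotheses are standing assumptions there \cite[Rem.~5]{source}, and they are needed to write down $\Gamma^{-1}$ and $Q_-^{-1}$.

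\begin{theorem}[{\cite[Thm.~8]{source}}]\label{thm:main}
Consider a convolutional layer with average pooling or without pooling. Let $L_-$ and the diagonal matrix $\Gamma\in\bbR^{c\times c}$ be nonsingular, and let $Y\in\bbR^{c\times c}$, $Z\in\bbR^{\ell c_-\times c}$, $H\in\bbR^{n_x\times n_x}$ and $\varepsilon>0$ be arbitrary. Define $U,V$ by \eqref{eq:cayley}, $P$ by \eqref{eq:gramian} and $F$ by \eqref{eq:F}. Then the kernel
\begin{equation*}
    \begin{bmatrix}K_{\ell-1}&\cdots&K_0\end{bmatrix}=\sqrt2\,\Gamma^{-1}V^\top\chol(F)
\end{equation*}
is well defined and satisfies \eqref{eq:lmi} with $P\succ0$, $\Lambda=\Gamma^2\succ0$ and $Q=L^\top L$, where $L=\sqrt2\,U\Gamma$.
\end{theorem}
\begin{proof}
We have $F\succ0$, by Lemma~\ref{lem:inverse} if $\ell\geq2$ and because $F=Q_-$ if $\ell=1$. Apply Lemma~\ref{lem:layer} with $S=\chol(F)$.
\end{proof}

\subsection{Maximum pooling layers}
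Maximum pooling calls for a diagonal gain $Q$, and \cite{source} modifies the kernel accordingly. In our proof only $J$ changes.

\begin{corollary}[{\cite[Cor.~9]{source}}]\label{cor:max}
Let $F$ be as in Theorem~\ref{thm:main} and $\widetilde U=\Cayley(\widetilde Y)$ with $\widetilde Y\in\bbR^{\ell c_-\times c}$, which presupposes $\ell c_-\geq c$. Let $\widetilde\Gamma,L\in\bbR^{c\times c}$ be diagonal matrices such that $\Lambda=\frac12(\widetilde\Gamma^2+L^2)$ is nonsingular. Then $W=\Lambda^{-1}\widetilde\Gamma\widetilde U^\top\chol(F)$ satisfies \eqref{eq:lmi} with $Q=L^2$.
\end{corollary}
\begin{proof}
Since $\widetilde U^\top\widetilde U=I$, the identities \eqref{eq:key} hold with $S=\chol(F)$ and $J=\widetilde U\widetilde\Gamma$.
\end{proof}

\subsection{$\rho$-Lipschitz networks and layers}
In \cite{source}, the bound \eqref{eq:lip} follows from the LMIs by a theorem of \cite{estimation}. We obtain it from \eqref{eq:key} instead.

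\begin{theorem}\label{thm:lip}
Let the convolutional layers of \eqref{eq:cnn} be given by Theorem~\ref{thm:main} or, if they contain maximum pooling, by Corollary~\ref{cor:max}. Let the hidden fully connected layers be given by \eqref{eq:weights} with $S=L_-$ and the output layer by $W=V^\top L_-$. Then \eqref{eq:lip} holds.
\end{theorem}
\begin{proof}
Fix two network inputs. In a convolutional layer, let $u_k$, $x_k$, $z_k$ and $d_k$ denote the differences of the two layer inputs, states, windows and activation outputs. By \eqref{eq:F},
\begin{equation*}
    \|Sz_k\|^2=\|L_-u_k\|^2+x_k^\top Px_k-x_{k+1}^\top Px_{k+1},
\end{equation*}
and summing from $x_0=0$ gives
\begin{equation}\label{eq:lossless}
    \|Sz\|^2=\|L_-u\|^2-x_N^\top Px_N\leq\|L_-u\|^2 .
\end{equation}
Each entry of $d_k$ is the corresponding entry of $Wz_k$ times a number in $[0,1]$, so $d_k^\top\Lambda d_k\leq d_k^\top\Lambda Wz_k$. With \eqref{eq:key},
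\begin{equation}\label{eq:pointwise}
\begin{split}
    \|Ld_k\|^2&=2d_k^\top\Lambda d_k-\|Jd_k\|^2\\
    &\leq2(Jd_k)^\top Sz_k-\|Jd_k\|^2\leq\|Sz_k\|^2 .
\end{split}
\end{equation}
Hence $\|Ld\|\leq\|L_-u\|$. For a hidden fully connected layer this is \eqref{eq:pointwise} alone, with $z=u$ and $S=L_-$.

On a pooling window of length $r$, convexity gives $\|L\frac1r\sum_kd_k\|^2\leq\frac1r\sum_k\|Ld_k\|^2$. For maximum pooling $L$ is diagonal, and we use $|\max_ka_k-\max_ka_k'|^2\leq\sum_k|a_k-a_k'|^2$ in each channel. So the output difference $y$ of hidden layer $i$ obeys
\begin{equation*}
    \|Ly\|\leq\mu_i\|L_-u\| .
\end{equation*}
Flattening preserves the weighted norm, and the output layer obeys $\|V^\top L_-u\|\leq\|L_-u\|$ since $V$ has spectral norm at most one. Chaining these inequalities from $L_0=(\rho/\prod_i\mu_i)I$ gives \eqref{eq:lip}.
\end{proof}

If $u$ is continued by $\ell-1$ zeros, the final state vanishes and \eqref{eq:lossless} is an equality. The role of $F$ is thus to make $L_-u\mapsto Sz$ a lossless filter. This also settles the linear layers of \cite{source}.

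\begin{corollary}[{\cite[Cors.~10, 11]{source}}]
Let $\widetilde U$ be a Cayley transform of matching size. The affine layer with $W=\rho\widetilde U^\top$ is $\rho$-Lipschitz. So is the affine convolution with $W=\widetilde U^\top\chol(F)$, where $F$ is as in Theorem~\ref{thm:main} with $L_-=\rho I$.
\end{corollary}
\begin{proof}
The matrix $\widetilde U^\top$ has spectral norm one. For the convolution, combine this with \eqref{eq:lossless}.
\end{proof}

\begin{remark}\label{rem:singular}
The assumption on $L_-$ can be removed. Put $\bar L=I_{\ell-1}\otimes L_-$ and $T=\sum_kA^kR(A^\top)^k$. For nonsingular $L_-$, \eqref{eq:gramian} reads $X=(\bar L^\top\bar L)^{-1}+T$, so that
\begin{equation*}
    P=\bar L^\top(I+\bar LT\bar L^\top)^{-1}\bar L .
\end{equation*}
This formula defines $P\succeq0$ continuously for all square $L_-$, and $F\succeq0$ follows from Lemma~\ref{lem:inverse} by density. Neither \eqref{eq:gram} nor the proof of Theorem~\ref{thm:lip} inverts $S$ or $P$. Both therefore remain valid when $\chol(F)$ is replaced by any square $S$ with $S^\top S=F$.
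\end{remark}

\section{Example and comparison}\label{sec:comparison}
For an example that can be checked by hand, take $\ell=3$, $c_-=1$, $Q_-=1$ and $R=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Then $X=\left[\begin{smallmatrix}4&1\\1&2\end{smallmatrix}\right]$, and \eqref{eq:F} and \eqref{eq:inverse} give, respectively,
\begin{equation*}
    F=\frac17\begin{bmatrix}2&-1&0\\-1&2&1\\0&1&3\end{bmatrix},\quad
    F^{-1}=\begin{bmatrix}5&3&-1\\3&6&-2\\-1&-2&3\end{bmatrix}.
\end{equation*}
The main diagonal of $F$ sums to one and the other diagonals sum to zero, which expresses that the filter is lossless.

Table~\ref{tab:comparison} compares the two proofs, and its first three rows make up Theorem~\ref{thm:main}. We share with \cite{source} the certificates $P,\Lambda,Q$ and the Lyapunov identity $X=G\Sigma G^\top+R$. All six Schur complements disappear, along with the auxiliary $3\times3$ block matrix in \cite[Lem.~7]{source} and the two quoted results. We also never solve a weight formula for its Cayley factor. That step requires $S$ to be invertible, and avoiding it is what permits Remark~\ref{rem:singular}.

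\begin{table}[ht]
\caption{Steps of the two proofs (SC: Schur complement).}
\label{tab:comparison}
\centering
\begin{tabular}{l|l|l}
    Claim & In \cite{source} & Here\\\hline
    Cayley identity & quoted & Lemma~\ref{lem:cayley}\\
    $F\succ0$ & two SCs & product in Lemma~\ref{lem:inverse}\\
    LMI, convolution & invert $S$, one SC & \eqref{eq:gram}\\\hline
    LMI, fully connected & invert $S$, one SC & \eqref{eq:gram}\\
    LMI, max.\ pooling & invert $S$, one SC & \eqref{eq:gram}\\
    LMI, output layer & invert $L_-$, one SC & two Gram matrices\\
    Lipschitz bound & quoted & \eqref{eq:lossless}, \eqref{eq:pointwise}
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We derived the parameterization theorem of \cite{source} from the explicit inverse \eqref{eq:inverse} and the Gram factorization \eqref{eq:gram}. A telescoping sum and a completed square then gave the Lipschitz bound of the whole network. The proof of Lemma~\ref{lem:inverse} uses the shift structure only to obtain $X=G\Sigma G^\top+R$, so it would be natural to try the same approach on the 2D construction of \cite{lipkernel}.

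\end{document}
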